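# Worst-Case Bias of Edge Dropping in Deep Graph Convolutional Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** DropEdge trains a graph convolutional network (GCN) on random subgraphs and tests it on the whole graph. Huang et al. support this practice by showing that one aggregation step is unbiased up to scale. We determine how far this extends with depth, in the worst case over ReLU networks with weights of norm at most one and bounded activations. For GCN with bias terms, dropping rate $p$ and depth $2\le L\le(1-p)d$, the gap between the mean training output and the test output is $\Theta(\sqrt{pL/((1-p)d)})$ on every $d$-regular graph with $p(1-p)d$ above an absolute constant. Our main result is that better sampling cannot avoid this growth. We construct a graph and a network on which any $k$ neighbors per node, with any non-negative weights, leave a gap of at least $\min\{1,\sqrt{L/k}\}/\mathrm{polylog}\,k$. This holds even if the neighbors and weights are chosen layer by layer with full knowledge of the network. Hence a small error $\varepsilon$ requires $L/\varepsilon^2$ neighbors up to logarithmic factors, and that many suffice. For generic GCN, non-expansive ResGCN and APPNP, $O(1/\varepsilon^2)$ neighbors suffice at every depth.

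## 1 Introduction

Graph convolutional networks [2] learn from relational data by alternating neighborhood aggregation with a map applied at each node. Making them deep is difficult, since repeated aggregation pushes the features towards a subspace that records only degrees and connected components [3]. This effect is called over-smoothing.

Huang, Rong, Xu, Sun and Huang [1] study two things that counteract it. One is architectural. For example, a GCN with bias terms (GCN-b) is only driven into a *cuboid*, a neighborhood of the subspace whose radius is generally positive. The other is DropEdge, which removes random edges during training and restores them for testing. To explain why the graph is not lost in the process, they compute the mean of one aggregation and recover the full aggregation up to a scalar.

That computation concerns one linear step, whereas DropEdge is intended for many nonlinear steps. This leaves two questions. *Up to what depth does the network seen in training agree with the network that is tested?* And *can a better choice of edges, or a better re-normalization, extend this depth?*

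We answer both in the worst case, under the assumption of [1] that the weights have norm at most one, and with bounded test activations. The mechanism is that ReLU turns centered sampling noise into a signal of fixed sign, which the smooth subspace then stores. Our contributions are the following.

- **The order of the bias of DropEdge.** On any graph of minimum degree $d$, the error of GCN-b at depth $2\le L\le(1-p)d$ is $O(\sqrt{pL/((1-p)d)})$, even when all layers share one mask. Three channels attain this order on every $d$-regular graph with $p(1-p)d$ large enough (Theorem 1).
- **A lower bound for all non-negative samplers.** One GCN-b on one graph has bias at least $\min\{1,\sqrt{L/k}\}/\mathrm{polylog}\,k$ under every sequence of non-negative propagation matrices with $k$ nonzero entries per row (Theorem 2).
- **A separation among the four models of [1].** Neighbor sampling matches this lower bound up to the logarithms. On generic GCN, non-expansive ResGCN and APPNP its error is bounded independently of depth (Theorem 3).

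## 2 Related Work

**DropEdge.** The method and its layer-wise variant are from [4], and the unbiasedness argument is from [1]. Singh et al. [6] compute the mean propagation matrix under row normalization. They show that it differs from the original matrix and that dropping reduces long-range sensitivity. The tension between robustness to dropped edges and test performance is studied in [7]. These analyses concern particular dropping schemes.

**Stability of GCNs.** The closest upper bounds come from perturbation theory [10], [11], and in particular from the analysis of random link loss by Gao, Isufi and Ribeiro [12]. They add the errors of the layers, and so grow at least linearly in $L$ for weights of norm one. For DropEdge, Theorem 1 replaces $L$ by $\sqrt L$ and shows that this is optimal in its range.

**Sampling methods.** Neighbor sampling [8] and adaptive sampling [15] also replace the propagation matrix by a sparse one. Chen, Zhu and Song [9] observe that nonlinearity makes such estimates biased, and correct them using stored activations. We know of no earlier lower bound that grows with depth and applies to every choice of neighbors and non-negative weights.

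**Other related works.** Our construction identifies nodes first by degree and then by their adjacency to degree classes, an idea from canonical labeling [13]. It computes parities by the standard sawtooth construction. The use of Fourier analysis on a cube of logarithmic dimension for a near-$1/\varepsilon^2$ lower bound appears in work on subspace sketches [14].

## 3 Preliminaries

### 3.1 Graph notation

Graphs are simple and undirected, with $N$ nodes, adjacency matrix $A$ and degrees $d_i$. Put $\hat d_i=d_i+1$, $\hat D=\mathrm{diag}(\hat d_i)$ and
$$\hat A=\hat D^{-1/2}(A+I)\hat D^{-1/2}.$$
This matrix is symmetric, has norm one, and fixes $\hat D^{1/2}\mathbf 1$. Let $\lambda<1$ be the largest modulus of its eigenvalues other than $1$.

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_2$ for the operator norm. Features $H\in\mathbb R^{N\times C}$ are measured per node, by $\|H\|=\|H\|_F/\sqrt N$, and $\langle\cdot,\cdot\rangle$ is the corresponding inner product. In this norm, $d_{\mathcal M}(H)$ is the distance to $\mathcal M=\{H:\hat AH=H\}$. The symbols $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide absolute constants.

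### 3.2 Variants of GCN

Let $\sigma$ be ReLU. The four models of [1] are:

| Model | $H_{l+1}$ |
|---|---|
| Generic GCN | $\sigma(\hat AH_lW_l)$ |
| GCN-b | $\sigma(\hat AH_lW_l+b_l)$ |
| ResGCN | $\sigma(\hat AH_lW_l)+\alpha H_l$ |
| APPNP [5] | $(1-\beta)\hat AH_l+\beta H_0$ |

Here $\alpha,\beta\in[0,1]$, and the row vector $b_l$ is added at every node. From now on we call $b_l$ the *offset*, and reserve "bias" for its statistical meaning.

**Definition 1 (Admissible network).** A GCN-b of depth $L$, together with its input $H_0$, is *admissible* if $\|W_l\|_2\le1$, $|b_l|\le1$ and $\|H_l\|\le1$ at every layer. It is *tied* if $W_l$ and $b_l$ do not depend on $l$.

For an admissible network, Theorem 2 of [1] gives
$$d_{\mathcal M}(H_l)\le r+\lambda^l d_{\mathcal M}(H_0),\qquad r=\frac{\max_l d_{\mathcal M}(\mathbf 1b_l)}{1-\lambda}.\tag{1}$$
The number $r$ is the radius of the cuboid.

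### 3.3 Edge dropping

In training, layer $l$ uses a random matrix $P_l$ in place of $\hat A$. This produces features $\tilde H_l$, with $\tilde H_0=H_0$. Define
$$\mathrm{Bias}=\|\mathbb E\tilde H_L-H_L\|,\qquad \mathrm{Err}=\big(\mathbb E\|\tilde H_L-H_L\|^2\big)^{1/2}.$$
We set $\mathrm{Bias}=\infty$ if the mean does not exist. Always $\mathrm{Bias}\le\mathrm{Err}$.

*DropEdge* with rate $p\in(0,1)$ keeps each undirected edge independently with probability $q=1-p$, and takes $P_l$ to be the matrix $\hat A$ of the remaining graph. The mask is either *shared* by all layers or drawn independently for each layer (*layer-wise*).

**Definition 2 (Sampler).** A *$k$-sampler* is any random sequence $P_0,\dots,P_{L-1}$ of entrywise non-negative matrices with at most $k$ nonzero entries in each row.

A sampler may depend on the graph, the weights and the input. Its matrices need not be symmetric, normalized, independent, or supported on the edges.

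## 4 Analyses and Constructions

We first analyze DropEdge itself, then give the lower bound for all samplers, and finally compare the four models.

### 4.1 The Bias of DropEdge

**Theorem 1.** Consider shared or layer-wise DropEdge on a graph of minimum degree $d$, and let $2\le L\le qd$.

(a) Every admissible GCN-b satisfies $\mathrm{Err}\lesssim\sqrt{pL/(qd)}$.

(b) Suppose that the graph is $d$-regular and that $pqd$ exceeds a sufficiently large absolute constant. Then a tied admissible GCN-b of width three, whose parameters depend only on $L$, satisfies $\mathrm{Bias}\gtrsim\sqrt{pL/(qd)}$.

The proof is in Appendix A.

**Remark 1.** For fixed $p$, the worst-case bias on regular graphs reaches constant order when the depth is comparable to the number $qd$ of surviving neighbors, and not earlier.

**Remark 2.** With a shared mask the errors of different layers are dependent, so the square root in (a) does not come from independence. It comes from the fact that the same sparse matrix nearly annihilates its own error when applied once more.

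### 4.2 A Lower Bound for All Samplers

The network in Theorem 1(b) detects fluctuations in the row sums of $P_l$, and normalizing the rows would defeat it. The next network cannot be defeated by any non-negative reweighting.

**Theorem 2 (General lower bound).** There are absolute constants $c>0$ and $n_0$ with the following property. For every $n\ge n_0$ there is a connected graph on $N=2^n$ nodes with
$$\hat d_i\ge(1-2/n)N\ \text{ for all } i,\qquad \lambda^2\le 2/(n-2).$$
On this graph, for every $L\ge2$, there are a tied admissible GCN-b of width $O(N\log N)$ and a unit vector $w$ such that, at every node $i$,
$$(H_Lw)_i\le-c\min\Big\{1,\ \frac1{n^9}\sqrt{\frac LN}\Big\}\qquad\text{and}\qquad(\tilde H_Lw)_i\ge0 .\tag{2}$$
The second inequality holds for all non-negative matrices $P_0,\dots,P_{L-1}$ with at most $(1-3/n)N$ nonzero entries per row.

The proof is in Appendix B. Using only the offsets and the graph, each node computes a unique name at every layer and broadcasts it. Each node then counts the names that it did not hear. A sampler can forge names, but a sparse row must either miss many names or put weight on malformed ones. Both cases raise an alarm, and the alarms accumulate in one channel.

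**Remark 3.** Since (2) holds for every realization and has a fixed sign, it bounds the bias as well as the error. A thresholded linear readout gives every node one label in training and the opposite label in testing.

**Remark 4.** DropEdge with $p\ge4/n$ satisfies the sparsity condition except with probability $Ne^{-N/n^2}$ per mask, by Hoeffding's inequality. Outside that event, (2) holds for every non-negative re-normalization of the surviving edges.

**Remark 5.** The width is optimal up to the logarithm. If the width is at most $k$, Carathéodory's theorem for cones writes each row of $\hat AH_l$ as a non-negative combination of at most $k$ rows of $H_l$. Some $k$-sampler is then exact.

### 4.3 Matching Upper Bounds for General Models

In *neighbor sampling*, node $i$ draws $j_1,\dots,j_k$ uniformly from its closed neighborhood. All draws are independent, across nodes and layers as well. It then uses
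$$(P_lY)_i=\frac1k\sum_{t=1}^k\sqrt{\hat d_i/\hat d_{j_t}}\;Y_{j_t}.$$
This is a $k$-sampler.

**Theorem 3.** On every graph, neighbor sampling with $k\ge2$ satisfies the following.

(a) For admissible GCN-b,
$$\mathrm{Err}\le\frac1{\sqrt{k-1}}\min\Big\{\sqrt L,\ \ r\sqrt L+\frac{d_{\mathcal M}(H_0)}{\sqrt{1-\lambda^2}}\Big\}.$$

(b) For generic GCN with $\|W_l\|_2\le1$, for ResGCN with $\|W_l\|_2\le1-\alpha$, and for APPNP, we have $\mathrm{Err}\le\|H_0\|/\sqrt{k-1}$ at every depth.

Let $k^*(L,\varepsilon)$ be the least positive integer $k$ such that every admissible GCN-b of depth $L$, on every graph, has a $k$-sampler with $\mathrm{Bias}\le\varepsilon$.

**Corollary 4.** For $L\ge2$ and $\varepsilon>0$ below an absolute constant,
$$\frac{L}{\varepsilon^2\log^{18}(L/\varepsilon)}\ \lesssim\ k^*(L,\varepsilon)\ \le\ \frac L{\varepsilon^2}+2 .$$
The same bounds hold with Err in place of Bias.

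Both proofs are in Appendix C.

### 4.4 Discussions

**Cuboid vs. subspace.** In [1], a positive radius is what protects GCN-b from collapse. In Theorem 3(a) the same radius multiplies $\sqrt L$, and when $r=0$ the bound does not grow with depth. Theorem 2 shows that for positive radius the growth can be unavoidable, even as $\lambda\to0$.

**DropEdge vs. other samplers.** Fix $p$. On the graph of Theorem 2 and for $2\le L\le qd$, DropEdge has error $O(\sqrt{L/N})$ with a constant depending on $p$. Importance sampling, adaptive sampling and sparsification can improve its worst case by at most a polylogarithmic factor, provided their weights are non-negative and every row is sparse. Methods that add stored activations [9] fall outside Definition 2.

**Worst case vs. training.** Our networks are constructed, and we do not claim that gradient descent finds them. The test operator is always the symmetric $\hat A$. Theorem 2 is asymptotic and its logarithmic exponent is not optimized. We do not know whether the logarithms can be removed.

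## 5 Conclusion

The unbiasedness of one aggregation does not extend to deep GCN-b, even with non-expansive weights and bounded activations. In the worst case, the number of neighbors kept by a non-negative sampler must grow linearly with depth, up to logarithmic factors. Among the non-expansive versions of the four models in [1], GCN-b is the only one with this limitation.

## Appendix A: Proof of Theorem 1

Put $\delta^2=p/(qd)$. Note that $qd\ge2$ and $\delta^2\le1/(qd)$.

Consider one mask. Let $m_{ij}$ indicate that edge $ij$ is kept, and set $m_{ii}=1$. Let $X_i=\sum_{j\sim i}m_{ij}$ and $\tilde d_i=X_i+1$. Define
$$g_i=\Big(\frac{\tilde d_i}{q\hat d_i}\Big)^{1/2},\qquad G=\mathrm{diag}(g),\qquad B_{ij}=\frac{m_{ij}\hat A_{ij}}q .$$
The DropEdge matrix is $P=G^{-1}BG^{-1}$. It is symmetric and has norm one. Call a random vector $z$ *local* if each $z_j$ depends only on the edges at $j$.

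**Lemma 1.** Fix $h\in\mathbb R^N$ and let $S=(B-\hat A)h$. For $a\in\{-2,-1,1\}$,
$$|\mathbb Eg_i^a-1|+\mathbb E(g_i^a-1)^2\lesssim\delta^2 .$$
Moreover, $|\mathbb ES|\le\delta^2|h|$ and $\mathbb E\sum_i(1+g_i^{-4})S_i^2\lesssim\delta^2|h|^2$.

*Proof.* Fix $i$. Put $\mu=qd_i\ge2$ and
$$T=g_i^2-1=\frac{X_i-\mu+p}{q\hat d_i}.$$
Then $0\le\mathbb ET\le\delta^2$ and $\mathbb ET^2\le2\delta^2$.

Let $F$ be the event $X_i<\mu/2$. Rosenthal's inequality gives $\mathbb E(X_i-\mu)^8\lesssim(p\mu)^4+p\mu\lesssim p\mu^4$. Hence
$$\Pr(F)\lesssim p\mu^{-4}.$$

Outside $F$ we have $g_i^2\ge1/2$, so $|g_i^a-1|\lesssim|T|$ and $|g_i^a-1-aT/2|\lesssim T^2$. On $F$ we have $1/(2\mu)\le g_i^2\le3/2$, so $|g_i^a-1|+|T|\lesssim\mu$. These bounds give the first claim. In particular, $\mathbb Eg_i^{-4}\lesssim1$.

Next put $c_j=\hat A_{ij}h_j$ and $\Sigma_i=\sum_{j\sim i}c_j^2$. Then
$$S_i=\frac{p\,h_i}{q\hat d_i}+S_i',\qquad S_i'=\frac1q\sum_{j\sim i}(m_{ij}-q)c_j .$$
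The first term is deterministic and has modulus at most $\delta^2|h_i|$. The second has mean zero and variance $(p/q)\Sigma_i$.

On $F$ we have $\sum_{j\sim i}(m_{ij}+q)\le3\mu/2$ and $\mathbb E[m_{ij}\mid X_i]\le q$. Cauchy–Schwarz with weights $m_{ij}+q$ gives $\mathbb E[S_i'^2\mid X_i]\le3(\mu/q)\Sigma_i$ there. Therefore
$$\mathbb E\big[(1+g_i^{-4})S_i'^2\big]\lesssim\frac pq\Sigma_i+\mu^2\cdot\frac\mu q\Sigma_i\cdot p\mu^{-4}\lesssim\frac pq\Sigma_i .$$
Finally, $\sum_i\Sigma_i=\sum_j(h_j^2/\hat d_j)\sum_{i\sim j}1/\hat d_i\le|h|^2/d$. ∎

**Lemma 2.** If $z$ is local, then
$$\mathbb E|PGz|^2\lesssim|\mathbb Ez|^2+\frac{\mathbb E|z|^2+\mathbb E|Gz|^2}{qd}.$$

*Proof.* Put $\zeta_j=z_j/(q\hat d_j)^{1/2}$ and $R_i=\sum_{j\sim i}m_{ij}\zeta_j$. Then $(PGz)_i=\tilde d_i^{-1/2}(\zeta_i+R_i)$. Since $|\zeta|^2\le|z|^2/(qd)$, it remains to bound $\sum_i\mathbb E[R_i^2/\tilde d_i]$.

Condition on the edges at $i$, and put $\mu_{ij}=\mathbb E[\zeta_j\mid m_{ij}=1]$. By Cauchy–Schwarz, the squared conditional mean of $R_i$ is at most $\tilde d_i\sum_{j\sim i}m_{ij}\mu_{ij}^2$.

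For the conditional variance, expand each $\zeta_j$ in the orthonormal product basis of the remaining edge variables. An edge has two endpoints, so each nonconstant basis function occurs in at most two of these expansions. The conditional variance is thus at most $2\sum_{j\sim i}m_{ij}\mathbb E[\zeta_j^2\mid m_{ij}=1]$.

By symmetry among the edges at $i$, we have $\mathbb E[m_{ij}/\tilde d_i]\le1/d_i$. It follows that
$$\sum_i\mathbb E\frac{R_i^2}{\tilde d_i}\le\sum_j\sum_{i\sim j}\Big(q\mu_{ij}^2+\frac2{qd}\,\mathbb E[m_{ij}\zeta_j^2]\Big).$$
For the second term, use $\sum_{i\sim j}m_{ij}\zeta_j^2\le g_j^2z_j^2$. For the first, use
$$q\mu_{ij}^2\le2q(\mathbb E\zeta_j)^2+2\,\mathrm{Var}\big(\mathbb E[\zeta_j\mid m_{ij}]\big).$$
By Bessel's inequality, its sum over $i\sim j$ is at most $2(\mathbb Ez_j)^2+2\,\mathrm{Var}\,\zeta_j$. ∎

**Lemma 3.** Fix $h$, and let $\xi=(P-\hat A)h$ and $u=(I-G)h$. Then
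$$\mathbb E|\xi|^2\lesssim\delta^2|h|^2,\qquad\mathbb E|P\xi|^2+\mathbb E|Pu|^2\lesssim\frac{\delta^2}{qd}|h|^2 .$$

*Proof.* Let $y=\hat Ah$, so that $|y|\le|h|$. Since $PG=G^{-1}B$,
$$\xi=Pu+u',\qquad u'=G^{-1}S+(G^{-1}-I)y .$$
Lemma 1 gives $\mathbb E|u|^2+\mathbb E|u'|^2\lesssim\delta^2|h|^2$, which proves the first bound.

Now consider the two local vectors
$$G^{-1}u=(G^{-1}-I)h,\qquad G^{-1}u'=S+(G^{-2}-I)S+(G^{-2}-G^{-1})y .$$
By Lemma 1, each has second moment $O(\delta^2|h|^2)$ and mean of norm $O(\delta^2|h|)$. For the mean of $(G^{-2}-I)S$, apply Cauchy–Schwarz in each coordinate. Lemma 2 then gives
$$\mathbb E|Pu|^2+\mathbb E|Pu'|^2\lesssim\Big(\delta^4+\frac{\delta^2}{qd}\Big)|h|^2 .$$
We conclude using $\delta^2\le1/(qd)$ and $|P\xi|\le|Pu|+|Pu'|$. ∎

**Proof of part (a).** Let $\Delta_l=\tilde H_l-H_l$ and $\xi_l=(P_l-\hat A)H_l$. ReLU and $W_l$ are non-expansive, and $P_l$ is symmetric with norm one. Hence
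$$\|\Delta_{l+1}\|^2\le\|P_l\Delta_l+\xi_l\|^2\le\big(\|\Delta_l\|+\|P_l\xi_l\|\big)^2+\|\xi_l\|^2 .$$
Induction and the triangle inequality in $\mathbb R^2$ give
$$\|\Delta_L\|\le\Big(\sum_{l<L}\|\xi_l\|^2\Big)^{1/2}+\sum_{l<L}\|P_l\xi_l\| .$$
Each $H_l$ is deterministic, so Lemma 3 applies to its columns whatever the dependence between layers. By Minkowski's inequality,
$$\mathrm{Err}\lesssim\delta\sqrt L+\frac{\delta L}{\sqrt{qd}}\le2\delta\sqrt L.\qquad∎$$

**Proof of part (b).** Choose $\theta\in(0,\pi/2)$ with $\sin^2\theta=1/L$. Then $\cos^L\theta\ge1/2$. Start with $(1,0,0)$ at every node, and update the three channels by
$$h^1\leftarrow\mathbf 1,\qquad h^2\leftarrow\sigma(\mathbf 1-\hat Ah^1),\qquad h^3\leftarrow\sigma\big(\hat A(h^2\sin\theta+h^3\cos\theta)\big).$$
The weight matrix has norm one. Since $\hat A\mathbf 1=\mathbf 1$, the test features remain $(1,0,0)$. Dividing the input and offset by $\sqrt2$ makes the network admissible and divides all features by $\sqrt2$, so we ignore this factor.

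Put $\nu_l=\sigma(\mathbf 1-P_l\mathbf 1)$. In training,
$$\tilde h_L^3=\sin\theta\sum_{t=1}^{L-1}\cos^{t-1}\theta\;P_{L-1}\cdots P_{L-t}\,\nu_{L-t-1}.\tag{3}$$
The coefficients sum to at least $\sqrt L/4$. It suffices to show that each vector $P_{L-1}\cdots P_{L-t}\nu_{L-t-1}$ has expected inner product $\gtrsim\delta$ with $\mathbf 1$.

Consider one mask. Regularity gives $Pg=g$, so $P\mathbf 1=g+P(\mathbf 1-g)$. Lemma 3 with $h=\mathbf 1$ yields
$$\mathbb E\langle\mathbf 1,\nu\rangle\ge\mathbb E\,\sigma(1-g_1)-O\big(\delta/\sqrt{qd}\big).$$
The centered variable $Z=qd-X_1$ has variance $pqd$ and fourth moment at most $4(pqd)^2$. By Hölder's inequality, $\mathbb E\sigma(Z)=\frac12\mathbb E|Z|\ge\frac14\sqrt{pqd}$. Thus
$$\mathbb E\,\sigma(1-g_1)\ge\tfrac12\,\mathbb E\,\sigma(1-g_1^2)\ge\frac{\frac14\sqrt{pqd}-p}{2q(d+1)} .$$
For $pqd$ large enough, we obtain $\mathbb E\langle\mathbf 1,\nu\rangle\gtrsim\delta$.

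*Shared mask.* Since $Pg=g$, both $\|P^t\mathbf 1-\mathbf 1\|$ and $\|\nu\|$ are at most $2\|\mathbf 1-g\|$. Hence
$$\mathbb E\langle\mathbf 1,P^t\nu\rangle\ge\mathbb E\langle\mathbf 1,\nu\rangle-O(\delta^2)\gtrsim\delta .$$

*Layer-wise masks.* On a regular graph, $\mathbb EP$ has one value on all edges and one value on the diagonal. So $(\mathbb EP)\mathbf 1=\rho\mathbf 1$, where
$$1-\rho=\mathbb E\langle\mathbf 1-g,(I-P)(\mathbf 1-g)\rangle\lesssim1/(qd).$$
By independence, the expected inner product is $\rho^t\,\mathbb E\langle\mathbf 1,\nu\rangle$. This is $\gtrsim\delta$ because $t\le qd$. ∎

## Appendix B: Proof of Theorem 2

Throughout, $n$ is sufficiently large.

### B.1 The graph

The nodes are the points $x\in\{\pm1\}^n$. Distribute the antipodal pairs $\{x,-x\}$ as evenly as possible among $2n$ classes $V_{t,\omega}$, where $t\in[n]$ and $\omega=\pm1$. Give each class the code
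$$a_{t,\omega}=2t-n-1+\omega/2 .$$
The codes are the half-integers in $(-n,n)$. They sum to zero, and $a_{t,+}-a_{t,-}=1$. Write $t(x),\omega(x),a(x)$ for the data of the class of $x$, and put
$$S_{t,\omega}(x)=\sum_{y\in V_{t,\omega}}\hat A_{xy}.$$

**Lemma 4.** There is a connected graph with the degree and spectral bounds of Theorem 2 such that, for all $x$ and $t$,
$$2n^3\big((\hat A\mathbf 1)_x-1\big)=a(x)+O(1/n),\tag{4}$$
$$4n^2\big(S_{t,+}(x)-S_{t,-}(x)\big)=x_t+O(n^{-2}).\tag{5}$$

*Proof.* Put $\gamma=1/(4n)$ and $\eta=n^{-3}$. Join distinct nodes $x,y$ independently with probability
$$\Big(1-\frac1n\Big)\Big(1+\gamma\big[\omega(y)x_{t(y)}+\omega(x)y_{t(x)}\big]+\eta\,[a(x)+a(y)]\Big).$$
This expression is symmetric in $x,y$. It lies in $[0,1]$ because $2\gamma+2\eta n\le1/n$.

Put $\bar d=(1-1/n)N$ and $u=\eta(a(x)+a_{t,\omega})=O(n^{-2})$. Each class is closed under negation, so the terms $y_{t(x)}$ sum to zero over it.

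By Hoeffding's inequality and a union bound, some outcome has all $2nN$ node-to-class edge counts within $N^{2/3}$ of their means. Fix such an outcome. The closed neighborhood of $x$ then contains
$$\frac{\bar d}{2n}\big(1+\gamma\omega x_t+u+O(n^{-4})\big)$$
nodes of $V_{t,\omega}$.

Summing over classes gives $\hat d_x=\bar d\,(1+\eta a(x)+O(n^{-4}))\ge(1-2/n)N$. In particular, the graph is connected. Also,
$$1+\lambda^2\le\|\hat A\|_F^2\le N/\min_x\hat d_x\le n/(n-2).$$

For $y\in V_{t,\omega}$ we have $(\hat d_x\hat d_y)^{-1/2}=\bar d^{-1}(1-u/2+O(n^{-4}))$. Therefore
$$2nS_{t,\omega}(x)=1+\gamma\omega x_t+\frac u2(1-\gamma\omega x_t)+O(n^{-4}).\tag{6}$$
Averaging (6) over the classes gives
$$(\hat A\mathbf 1)_x=1+\frac\eta2a(x)-\frac{\gamma\eta}{4n}\sum_tx_t+O(n^{-4}),$$
which implies (4). Subtracting the two instances of (6) with the same $t$ gives $2n(S_{t,+}-S_{t,-})=2\gamma x_t+O(n^{-3})$, which is (5). ∎

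### B.2 Detecting a sparse row

Say that a map has *cost* at most $K$ if it can be written as $\sigma(yU+b)U'$ with
$$\max\{\|U\|_2,|b|\}\cdot\|U'\|_2\le K.$$
By homogeneity, we may then take $\|U\|_2,|b|\le1$ and $\|U'\|_2\le K$. Concatenating the outputs of two maps of cost at most $K$ costs at most $\sqrt2K$.

We use the trapezoid
$$\tau(v)=4\big[\sigma(v+\tfrac12)-\sigma(v+\tfrac14)-\sigma(v-\tfrac14)+\sigma(v-\tfrac12)\big].$$
It takes values in $[0,1]$, equals $1$ for $|v|\le1/4$, and vanishes for $|v|\ge1/2$. We define three maps, each applied node by node.

**Announcing the class.** Define $\Psi_1:\mathbb R\to\mathbb R^n$ by
$$\Psi_1(y)_t=4n^2\sum_{\omega=\pm1}\omega\,\tau\big(2n^3(y-1)-a_{t,\omega}\big).$$
It has $8n$ hidden units, with incoming weights and offsets $O(n^3)$. Each output uses its own eight units, with coefficients $O(n^2)$. The cost is $K_1=O(n^{11/2})$.

**Announcing the name.** For $z\in\mathbb R^n$ and $J\subseteq[n]$, put
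$$\chi_J(z)=\sum_{j=0}^n(-1)^j\,\tau\Big(\sum_{t\in J}\frac{1-z_t}2-j\Big).$$
With $x^J=\prod_{t\in J}x_t$, define
$$\phi(z)_x=\frac1N\sum_Jx^J\chi_J(z),\qquad\psi(z)=\sum_{t=1}^n\big[1-\tau(n(z_t-1))-\tau(n(z_t+1))\big].$$
Let $\Psi_2=(\phi,\psi):\mathbb R^n\to\mathbb R^N\times\mathbb R$.

Call $z$ *valid* if $\|z-x\|_\infty\le1/(2n)$ for some $x\in\{\pm1\}^n$. We have three facts.

- If $z$ is valid, then $\chi_J(z)=x^J$ for all $J$. By orthogonality of characters, $\phi(z)$ is the coordinate vector $e_x$.
- For every $z$ we have $|\chi_J(z)|\le1$. By Parseval's identity, $|\phi(z)|\le1$.
- Always $\psi(z)\ge0$. If $z$ is invalid then $\psi(z)\ge1$. If $z$ is within $1/(4n)$ of a vertex in every coordinate then $\psi(z)=0$.

The map $\phi$ has $4(n+1)N$ hidden units, each with incoming weight norm and offset $O(n)$. Its first layer therefore has norm $O(n^{3/2}\sqrt N)$. The map from these units to $(\chi_J)_J$ has norm $O(\sqrt n)$, and the matrix $(x^J/N)$ has norm $N^{-1/2}$. So $\phi$ costs $O(n^2)$.

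The map $\psi$ has $9n$ units, with incoming weights and offsets $O(n)$ and output coefficients $O(1)$. Hence $\Psi_2$ has cost $K_2=O(n^2)$.

**Counting absent names.** Define $\Psi_3:\mathbb R^N\times\mathbb R\to\mathbb R$ by
$$\Psi_3(y,y')=\sigma(y')+\frac1{\sqrt N}\sum_x\sigma\Big(\frac1N-y_x\Big)-\frac2{n\sqrt N}.$$
Its cost is $K_3=O(1)$.

**Lemma 5.**

(i) At every node, $\Psi_3\big(\hat A\Psi_2(\hat A\Psi_1(\hat A\mathbf 1))\big)\le0$.

(ii) Let $k\le(1-3/n)N$. For arbitrary $z_1,\dots,z_k\in\mathbb R^n$ and $c_1,\dots,c_k\ge0$,
$$\Psi_3\Big(\sum_jc_j\Psi_2(z_j)\Big)\ge\frac1{n\sqrt N}.$$

*Proof.* (i) By (4), $\Psi_1$ outputs $4n^2\omega(x)e_{t(x)}$ at node $x$. By (5), aggregation then gives $x+O(n^{-2})$ in each coordinate. So $\Psi_2$ outputs $(e_x,0)$.

The argument of $\Psi_3$ is therefore $(y,0)$, where $y$ is row $x$ of $\hat A$. This row has at most $2N/n$ zeros, and its other entries are at least $1/N$. The claim follows.

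(ii) Write the sum as $(y,y')$. Each valid $z_j$ contributes to only one coordinate of $y$. So the set $R$ of coordinates to which no valid $z_j$ contributes has at least $3N/n$ elements. Moreover,
$$\Big(\sum_{x\in R}y_x^2\Big)^{1/2}\le\sum_{j:\ z_j\text{ invalid}}c_j\le y' .$$
By Cauchy–Schwarz,
$$\frac1{\sqrt N}\sum_{x\in R}\Big(\frac1N-y_x\Big)\ge\frac3{n\sqrt N}-y' .$$
Adding $\sigma(y')=y'$ and subtracting $2/(n\sqrt N)$ proves the claim. ∎

### B.3 The network

Write $\Psi_j(y)=\sigma(yU_j+b^j)U_j'$ with $\|U_j\|_2,|b^j|\le1$ and $\|U_j'\|_2\le K_j$, where $K_j\ge1$. Set $K_0=U_0'=\rho_0=1$ and $\rho_{j+1}=\rho_j/K_j$.

We describe the network with general propagation matrices $P_l$. Testing is the case $P_l=\hat A$.

There are four blocks of channels. The first is the constant $Q^0_l=\mathbf 1$, supplied by an offset. For $j=1,2,3$, let
$$Q^j_{l+1}=\sigma\big(P_lQ_l^{j-1}U_{j-1}'U_j/K_{j-1}+\rho_jb^j\big).$$
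These blocks have no feedback, so they have stationary values on the full graph. We take those values as their input.

By homogeneity, $Q_l^j$ always has the form $\rho_j\sigma(Y_l^jU_j+b^j)$, where
$$Y^1_{l+1}=P_l\mathbf 1,\qquad Y_{l+1}^2=P_l\Psi_1(Y_l^1),\qquad Y_{l+1}^3=P_l\Psi_2(Y_l^2).$$
Define the *alarm* $\Lambda_l=Q_l^3U_3'/K_3=\rho_4\Psi_3(Y_l^3)$. In testing, Lemma 5(i) gives $\Lambda_l\le0$. In training, Lemma 5(ii) gives, at every node and for every $l\ge1$,
$$\tilde\Lambda_l\ge\mu:=\frac{\rho_4}{n\sqrt N}\gtrsim\frac1{n^9\sqrt N}.\tag{7}$$

A sampler could erase past alarms by shrinking all features. We prevent this with a memory channel $m$, which would be erased with them. It could also inflate the memory until the alarms are negligible by comparison. We prevent this with an overflow channel $o$. A last channel $f$ accumulates the evidence.

With $\sin^2\theta=1/L$ as before, set
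$$\begin{aligned}
m_{l+1}&=\sigma(\cos\theta\;P_lm_l),\\
o_{l+1}&=\sigma\big(\sin\theta\,(P_lm_l-\mathbf 1)\big),\\
f_{l+1}&=\sigma\Big(P_l\Big[\cos\theta\,f_l+\frac{\sin\theta}{\sqrt2}(o_l+\Lambda_l)\Big]\Big).
\end{aligned}$$
The inputs are $m_0=\hat D^{1/2}\mathbf 1/\sqrt N$ and $o_0=f_0=0$. The entries of $m_0$ lie in $[1/2,1]$.

**Testing.** Since $\hat Am_0=m_0$ and $\Lambda_l\le0$, we have $m_l=\cos^l\theta\;m_0$ and $o_l=f_l=0$. In particular, $m_L\ge1/4$ at every node.

**Training.** Put $\nu=\min\{\sin\theta,\mu\}$. For $l\ge1$, the vector $v=P_{l-1}\tilde m_{l-1}$ is non-negative and satisfies $v\ge\tilde m_l$. By (7), entrywise,
$$\tilde o_l+\tilde\Lambda_l\ge\nu\big(\sigma(v-\mathbf 1)+\mathbf 1\big)\ge\nu\,\tilde m_l .$$
Suppose that $\tilde f_l\ge t\,\tilde m_l$ for some $t\ge0$. Since $P_l$ is non-negative,
$$\tilde f_{l+1}\ge\Big(t\cos\theta+\frac{\nu\sin\theta}{\sqrt2}\Big)P_l\tilde m_l=\Big(t+\frac{\nu\tan\theta}{\sqrt2}\Big)\tilde m_{l+1}.$$
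Start from $\tilde f_1\ge0$ and use $\tan\theta=(L-1)^{-1/2}$. This gives
$$\tilde f_L\ge\nu\sqrt{(L-1)/2}\;\tilde m_L\ge\kappa\,\tilde m_L,\qquad\kappa=\tfrac12\min\{1,\mu\sqrt L\}.$$
Thus the readout $f-\kappa m$ is non-negative at every node in training, and at most $-\kappa/4$ at every node in testing. Let $w$ be its coefficient vector divided by $\sqrt{1+\kappa^2}$.

**Admissibility.** The weight matrix consists of the blocks
$$Q^{j-1}\to Q^j\quad(j=1,2,3),\qquad m\to(m,o),\qquad(f,o,Q^3)\to f .$$
Their sources are disjoint, their targets are disjoint, and each has norm at most one. Hence $\|W\|_2\le1$.

The offset has norm at most $\sqrt5$. In testing, induction on $j$ gives $\|Q_l^j\|\le j+1$, so $\|H_l\|^2\le31$. Dividing the input and offset by $6$ makes the network admissible, and divides all training and test features by $6$.

The network is tied and has $O(nN)$ channels. Together with (7), this proves (2). ∎

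## Appendix C: Proofs of Theorem 3 and Corollary 4

**Proof of Theorem 3.** Let $\mathcal E(Y)=\|Y\|^2-\|\hat AY\|^2$. This is a non-negative quadratic form, and $\mathcal E(Y)\le d_{\mathcal M}(Y)^2\le\|Y\|^2$.

For fixed $Y$, neighbor sampling has $\mathbb EP_lY=\hat AY$. One draw at node $i$ has second moment $\sum_j(A+I)_{ij}|Y_j|^2/\hat d_j$, and these quantities sum over $i$ to $\|Y\|_F^2$. Hence
$$\mathbb E\|(P_l-\hat A)Y\|^2=\mathcal E(Y)/k .$$

Put $\Delta_l=\tilde H_l-H_l$. Convexity gives $\mathcal E(\tilde H_l)/k\le\mathcal E(\Delta_l)+\mathcal E(H_l)/(k-1)$. Since $P_l$ is independent of $\tilde H_l$,
$$\mathbb E\|P_l\tilde H_l-\hat AH_l\|^2=\mathbb E\|\hat A\Delta_l\|^2+\frac{\mathbb E\,\mathcal E(\tilde H_l)}k\le\mathbb E\|\Delta_l\|^2+\frac{\mathcal E(H_l)}{k-1}.\tag{8}$$

For GCN-b, the left side of (8) is at least $\mathbb E\|\Delta_{l+1}\|^2$. Summing over layers gives
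$$\mathrm{Err}^2\le\frac1{k-1}\sum_{l<L}d_{\mathcal M}(H_l)^2 .$$
Part (a) follows from $\|H_l\|\le1$ and from (1).

For part (b), define
$$\Phi_l=(k-1)\mathbb E\|\Delta_l\|^2+\|H_l\|^2,\qquad\Phi_l'=(k-1)\mathbb E\|P_l\tilde H_l-\hat AH_l\|^2+\|\hat AH_l\|^2 .$$
Inequality (8) says that $\Phi_l'\le\Phi_l$. Convexity of the squared norm gives:

- for ResGCN, $\Phi_{l+1}\le(1-\alpha)\Phi_l'+\alpha\Phi_l$, with generic GCN as the case $\alpha=0$;
- for APPNP, $\Phi_{l+1}\le(1-\beta)\Phi_l'+\beta\Phi_0$.

In each case $\Phi_L\le\Phi_0=\|H_0\|^2$. ∎

**Proof of Corollary 4.** The upper bound is Theorem 3(a) with $k=\lceil L/\varepsilon^2\rceil+1$.

For the lower bound, put $T=c_1L\varepsilon^{-2}/\log_2^{18}(L/\varepsilon)$, where $c_1$ is a small absolute constant. If $T<2^{n_0}$, the claim follows from $k^*\ge1$.

Otherwise let $N=2^n$ be the largest power of two not exceeding $T$. Then $n\le2\log_2(L/\varepsilon)$, so
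$$n^{-9}\sqrt{L/N}\ge2^{-9}c_1^{-1/2}\varepsilon .$$
For small enough $c_1$ and $\varepsilon$, the gap in (2) exceeds $\varepsilon$. It applies to every $(N/2)$-sampler. Therefore $k^*>N/2\ge T/4$. ∎
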